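\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\be}{{\bf e}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bd}{{\bf d}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sw}{\mathrm{subW}}

\title{\LARGE \bf Sharp High-Probability Regret of Online Stochastic Gradient and Proximal-Gradient Methods Under Sub-Weibull Noise and the Polyak-\L ojasiewicz Condition}
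\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to constants, the worst-case steady-state regret of the online gradient and proximal-gradient methods on time-varying costs that satisfy the (proximal) Polyak-\L ojasiewicz (PL) inequality. The gradient error is the sum of an arbitrary sub-Weibull term and a conditionally centered one with scale $K$ and tail parameter $\theta\ge1/2$. For step-size $\eta\le 1/L$, condition number $\kappa$ and $\ell=\log(3/\delta)$, the centered term contributes
$\eta K^2(\kappa+\ell+(L\eta)^{\min\{1,2\theta-1\}}\ell^{2\theta})$
to the $(1-\delta)$-quantile of the instantaneous regret of the gradient method, and
$\eta K^2(\kappa+\log\frac{1}{L\eta}+\ell^{2\theta})$
to that of the proximal-gradient method. The upper bounds hold at every iteration and extend to all step-size sequences bounded by $1/L$. They need no convexity of the smooth part, bounded domain, mini-batching or averaging. Explicit examples show that each term is necessary. We also show that a short linear decay of the step-size removes the gap between the two methods.
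\end{abstract}

\section{Introduction}

We study how closely first-order methods with noisy gradients can follow the optimal value of the time-varying problem
\begin{equation}
\label{eq:problem}
\min_{\bx\in\R^n} F_t(\bx):=f_t(\bx)+g_t(\bx),\qquad t=0,1,2,\dots,
\end{equation}
where $f_t$ has an $L$-Lipschitz gradient and may be non-convex, and $g_t$ is convex. One step is taken per cost:
\begin{equation}
\label{eq:method}
\bx_{t+1}=\mathrm{prox}_{\eta_t g_t}\big\{\bx_t-\eta_t(\nabla f_t(\bx_t)+\be_t)\big\},
\end{equation}
with step-size $\eta_t$ and gradient error $\be_t$. Two cases are treated:

\noindent\emph{c1)} $g_t\equiv0$ and $f_t$ is a PL function with constant $\mu$, so that \eqref{eq:method} is online gradient descent (OGD);

\noindent\emph{c2)} $F_t$ is a proximal-PL function \cite{karimi} with constant $\mu$, and \eqref{eq:method} is the online proximal-gradient method (OPGM).

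Performance is measured by the instantaneous regret $r_t:=F_t(\bx_t)-F_t^*$, where $F_t^*$ is the optimal value. In streaming regression or feedback control, $\bx_t$ is the decision actually applied at time $t$. A guarantee for an average of the iterates, or for a nearby point, is then not a substitute for a bound on $r_t$.

Kim, Madden and Dall'Anese \cite{kim} analyzed both cases for $\eta_t=1/L$ and sub-Weibull errors with scale $K$ and tail parameter $\theta$. Let $\kappa:=L/\mu$ and $\ell:=\log(3/\delta)$, and let $\psi$ bound the change of the cost in one step. Up to constants, their main result \cite[Thm.~3.1]{kim} states that OGD satisfies
\begin{equation}
\label{eq:old}
r_t\lesssim \ell^{2\theta}\Big((1-1/\kappa)^t r_0+\kappa\psi+K^2/\mu\Big)
\end{equation}
with probability $1-\delta$. Their bound for the OPGM \cite[Thm.~4.1]{kim} has the noise term $\ell^\theta\kappa DK$, where $D$ is the diameter of the domain. We ask what the true dependence on the confidence level is, and how much of the noise a smaller step-size can remove.

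\emph{Prior works}. For static smooth PL costs, the bound of order $\eta\kappa K^2$ on the expected error is standard; see, e.g., \cite{khaled}. A high-probability rate of order $\ell/t$ under sub-Gaussian noise was proved in \cite{madden}. Sub-Weibull and heavier tails were treated in \cite{liliu,tong}, where the leading term is multiplied by a tail factor that grows with $t$. Markovian noise was studied in \cite{kar,sarkar}, and oracle complexity bounds appear in \cite{masiha,ou}. For time-varying costs, \cite{cutler} gives high-probability bounds for general step-sizes under strong convexity and sub-Gaussian noise, with function values measured at averaged iterates.

Under proximal-PL conditions, the noise is usually reduced by mini-batching or variance reduction \cite{lili}. Fatkhullin and He \cite{fatkhullin} avoid large batches by using the Moreau envelope, in the spirit of \cite{davis}. Their proximal-PL guarantee holds in expectation and concerns a point one step away from an iterate. For \emph{convex} static problems the last iterate is much better understood \cite{harvey,liuzhou,beretta,constant}. Closest to our proximal analysis is the work of Condat and Richt\'arik \cite{condat}, who found the exact worst-case expected gap of convex proximal SGD. Their potential is a Moreau envelope whose parameter is proportional to the sum of the remaining step-sizes, a device they trace to Grimmer and Shen. They also show that constant steps cost a logarithm, which decaying steps remove.

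\emph{Contributions}. We write $\be_t=\bb_t+\bxi_t$. The term $\bb_t$ is an arbitrary sub-Weibull error as in \cite{kim}, with scale $B$ and tail parameter $\vartheta$. The term $\bxi_t$ is conditionally centered, with scale $K$ and tail parameter $\theta$. Set $q:=\min\{1,2\theta-1\}$ and
\begin{align}
\Phi_{\rm G}&:=\frac{\psi}{\mu\eta}+\frac{B^2\ell^{2\vartheta}}{\mu}+\eta K^2\Big(\kappa+\ell+(L\eta)^q\ell^{2\theta}\Big),\label{eq:PhiG}\\
\Phi_{\rm P}&:=\frac{\psi}{\mu\eta}+\frac{B^2\ell^{2\vartheta}}{\mu}+\eta K^2\Big(\kappa+\log\frac1{L\eta}+\ell^{2\theta}\Big).\label{eq:PhiP}
\end{align}

\emph{(i)} We bound the regret of OGD in high probability for all step-sizes in $(0,1/L]$. For a constant step-size, the bound is $\mathcal O(\Phi_{\rm G})$ plus a geometric transient. The confidence level multiplies neither the transient, nor the drift term, nor the variance term $\eta\kappa K^2$.

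\emph{(ii)} We prove the corresponding bound $\mathcal O(\Phi_{\rm P})$ for the OPGM. To our knowledge, this is the first bound under the proximal-PL condition on the cost of the iterate itself whose noise term vanishes with $\eta$ at a fixed noise level, even for static costs and in expectation. Decaying the step-size over the last $\lceil1/(L\eta)\rceil$ iterations improves the bound to $\mathcal O(\Phi_{\rm G})$.

\emph{(iii)} We prove matching lower bounds for every $\eta\le1/L$, $\delta\le1/2$ and $\kappa\ge3$. Thus \eqref{eq:PhiG} and \eqref{eq:PhiP} are the worst-case steady-state quantiles of the two methods, up to factors that depend only on $\theta$ and $\vartheta$.

Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:ogd} and~\ref{sec:opgm} contain the upper bounds for OGD and the OPGM. Section~\ref{sec:lower} constructs the worst-case examples, and Section~\ref{sec:concl} closes the paper.

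\section{Preliminaries}
\label{sec:prelim}

This section collects the assumptions on the costs and on the errors.\footnote{\emph{Notation}. Vectors are in boldface and $\|\cdot\|$ is the Euclidean norm. For a random variable (rv) $X$, $\|X\|_p:=\E[|X|^p]^{1/p}$. The letters $c$ and $C$ denote positive constants that depend only on $\theta$ and $\vartheta$ and may change from line to line. Sums and maxima over $k$ run over $0\le k<t$ unless stated otherwise. Note that $\ell=\log(3/\delta)>1$ for $\delta\in(0,1)$.}

\subsection{Modeling and Definitions}

The costs, the step-sizes $\eta_t\in(0,1/L]$ and the point $\bx_0\in\mathrm{dom}\,g_0$ are deterministic. We work on $\R^n$ rather than on a ball as in \cite{kim}, since unbounded errors can push OGD out of any ball. Bounded feasible sets can be encoded in $g_t$. Write $\bar F_t:=F_t-F_t^*$.

\begin{assumption}
\label{as:cost}
For all $t$, $f_t:\R^n\to\R$ has an $L$-Lipschitz gradient, $g_t:\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex, and $F_t$ attains its minimum.
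\end{assumption}

\begin{assumption}[Proximal-PL condition \cite{karimi}]
\label{as:pl}
There is $\mu\in(0,L]$ such that, for all $t$ and $\bx\in\mathrm{dom}\,g_t$,
\begin{equation}
\label{eq:ppl}
2\mu\bar F_t(\bx)\le-2L\min_{\by}\Big\{\langle\nabla f_t(\bx),\by-\bx\rangle+\frac L2\|\by-\bx\|^2+g_t(\by)-g_t(\bx)\Big\}.
\end{equation}
\end{assumption}

For $g_t\equiv0$ this is the PL inequality $2\mu\bar F_t\le\|\nabla f_t\|^2$. Bounding $g_t(\by)-g_t(\bx)$ from below by the subgradient inequality shows that \eqref{eq:ppl} implies
\begin{equation}
\label{eq:kl}
2\mu\bar F_t(\bx)\le\|\bs\|^2\qquad\text{for all }\bs\in\nabla f_t(\bx)+\partial g_t(\bx).
\end{equation}
If $f_t$ is $\mu$-strongly convex, then \eqref{eq:ppl} holds: take $\by=\bx+(\bx_t^*-\bx)/\kappa$, where $\bx_t^*$ minimizes $F_t$.

\begin{assumption}[Variability]
\label{as:drift}
There are numbers $\gamma_t,\psi_{t+1}\ge0$ such that
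$\bar F_{t+1}(\bx)\le(1+\gamma_t)\bar F_t(\bx)+\psi_{t+1}$ for all $\bx$ and $t$.
\end{assumption}

The variability measure of \cite{kim} corresponds to
\begin{equation}
\label{eq:olddrift}
\gamma_t=0,\qquad\psi_{t+1}=\sup_{\bx}|F_{t+1}(\bx)-F_t(\bx)|+|F_{t+1}^*-F_t^*|.
\end{equation}
Allowing $\gamma_t>0$ also covers costs whose differences are unbounded; see Example~\ref{ex:drift}.

\subsection{Sub-Weibull random variables}

\begin{definition}[Sub-Weibull rv \cite{vladimirova}]
We write $X\sim\sw(\theta,K)$ if $\|X\|_p\le Kp^\theta$ for all $p\ge1$.
\end{definition}

\begin{assumption}[Gradient error]
\label{as:noise}
There is a filtration $\{\cF_t\}$ such that $\be_t=\bb_t+\bxi_t$, where $\bb_t$ and $\bxi_t$ are $\cF_{t+1}$-measurable. For some $\vartheta>0$, $\theta\ge1/2$ and deterministic $B_t,K_t\ge0$:
\begin{enumerate}
\item[(a)] $\|\bb_t\|\sim\sw(\vartheta,B_t)$;
\item[(b)] $\E[\bxi_t\,|\,\cF_t]={\bf 0}$ and $\E[\|\bxi_t\|^p\,|\,\cF_t]\le(K_tp^\theta)^p$ for all $p\ge1$.
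\end{enumerate}
\end{assumption}

Nothing is assumed about the mean of $\bb_t$ or its dependence on the other errors. The error model of \cite{kim} is therefore the special case $\bxi_t={\bf 0}$. We need three elementary facts.

\begin{lemma}
\label{lem:facts}
\begin{enumerate}
\item[(a)] If $X_k\sim\sw(\vartheta,B_k)$ and $w_k\ge0$, then $\sum_kw_kX_k^2\le e(2\ell)^{2\vartheta}\sum_kw_kB_k^2$ with probability at least $1-\delta/3$.
\item[(b)] If $X\sim\sw(\theta,1)$ and $\theta\ge1/2$, then $\E[\exp(|X|^{1/\theta}/12)]\le2$.
\item[(c)] Let $v,\theta>0$. If $|X|=v^\theta$ with probability $e^{-\theta v}$ and $X=0$ otherwise, then $X\sim\sw(\theta,1)$.
\end{enumerate}
\end{lemma}

\emph{Proof.} (a) Minkowski's inequality gives $\|\sum_kw_kX_k^2\|_\ell\le(2\ell)^{2\vartheta}\sum_kw_kB_k^2$. Apply Markov's inequality to the $\ell$-th power. (b) For integers $j\ge1$ we have $\E|X|^{j/\theta}\le\max\{1,(j/\theta)^j\}\le(2e)^jj!$, and $\sum_{j\ge0}(2e/12)^j\le2$. (c) We have $\|X\|_p=(ve^{-v/p})^\theta\le p^\theta$. \QEDB

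\section{Online Stochastic Gradient Descent}
\label{sec:ogd}

We first take $g_t\equiv0$, so that \eqref{eq:method} reads $\bx_{t+1}=\bx_t-\eta_t(\nabla f_t(\bx_t)+\be_t)$.

\subsection{Convergence in expectation and in high probability}

Given a time $t\ge1$ and a rate $\rho\in(0,\mu]$, define
\begin{equation}
\label{eq:weights}
\begin{aligned}
\zeta_k&:=(1+\gamma_k)(1-\rho\eta_k),&\qquad\Pi_k&:=\prod_{j=k}^{t-1}\zeta_j\quad(\Pi_t:=1),\\
w_k&:=(1+\gamma_k)\eta_k\Pi_{k+1},&\qquad A_t&:=\Pi_0r_0+\sum_k\Pi_{k+1}\psi_{k+1}.
\end{aligned}
\end{equation}
The term $A_t$ collects the transient and the drift, and $w_k$ is the weight of the error at time $k$.

\begin{theorem}[Regret of the stochastic OGD]
\label{thm:ogd}
Let Assumptions~\ref{as:cost}--\ref{as:noise} hold with $g_t\equiv0$. Fix $t\ge1$, and set $\rho:=\mu$ and $\omega_k:=L\eta_k$. Then:
\begin{enumerate}
\item The expected regret satisfies
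\begin{equation}
\label{eq:mean}
\E[r_t]\le A_t+\sum_kw_k\big(12\,\E\|\bb_k\|^2+4\omega_k\,\E\|\bxi_k\|^2\big).
\end{equation}
\item For each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:hp}
r_t\le2A_t+C\Big(\ell^{2\vartheta}\sum_kw_kB_k^2+\sum_kw_k\omega_kK_k^2+\max_kw_kK_k^2\big(\ell+\omega_k^q\ell^{2\theta}\big)\Big).
\end{equation}
\end{enumerate}
\end{theorem}

The bound \eqref{eq:mean} is standard for OGD. The point of \eqref{eq:hp} is that, for the centered error, the confidence level multiplies the largest weight and not the sum of the weights. The corollaries below assume the uniform bounds
\begin{equation}
\label{eq:uniform}
K_k\le K,\qquad B_k\le B,\qquad\psi_{k+1}\le\psi,\qquad\gamma_k\le\mu\eta_k/40\qquad\text{for all }k.
\end{equation}

\begin{corollary}
\label{cor:ogd}
In the setting of Theorem~\ref{thm:ogd}, assume \eqref{eq:uniform}. Each of the following holds with probability at least $1-\delta$.
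\begin{enumerate}
\item[(a)] If $\eta_k\equiv\eta$, then $r_t\le2e^{-\mu\eta t/2}r_0+C\Phi_{\rm G}$.
\item[(b)] Let $\gamma_k=\psi=B=0$, $k_0:=40\kappa$, $\eta_k=40/(\mu(k+k_0))$ and $T:=t+k_0$. Then
\[
r_t\le\frac{2k_0^2}{T^2}r_0+\frac{CK^2}{\mu T}\Big(\kappa+\ell+(\kappa/T)^q\ell^{2\theta}\Big).
\]
\end{enumerate}
\end{corollary}

\begin{remark}[Comparison with \cite{kim}]
Take $\eta=1/L$ and $\gamma_k=0$. With $\bxi_t={\bf 0}$, Theorem~\ref{thm:ogd} gives \eqref{eq:old} with the confidence factor removed from the transient and the drift. With $\bb_t={\bf 0}$, it also replaces the noise term $K^2\ell^{2\theta}/\mu$ by $K^2/\mu+K^2\ell^{2\theta}/L$. Smaller steps gain more. For $B=0$ and $\eta=\sqrt{\psi/(\mu K^2(\kappa+\ell))}$, one has $\Phi_{\rm G}=(2+o(1))K\sqrt{\psi(\kappa+\ell)/\mu}$ as $\psi\to0$ when $\theta>1/2$, and the same order when $\theta=1/2$. In contrast, \eqref{eq:old} stays bounded away from zero.
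\end{remark}

\begin{remark}[Static optimization]
In Corollary~\ref{cor:ogd}(b), the $1/T$ term has the sub-Gaussian form $K^2(\kappa+\ell)/(\mu T)$ for every $\theta$. It has no factor $\log T$ and no product $\kappa\ell$. Tails heavier than Gaussian affect only a term of order $T^{-1-q}$.
\end{remark}

\begin{remark}[Almost sure behavior]
For $B=0$ and a constant step-size, taking $\delta=t^{-2}$ and applying the Borel--Cantelli lemma gives $\limsup_tr_t/\log^{2\theta}t\le C\eta K^2(L\eta)^q$ almost surely. The second moment of the errors cannot bound $\limsup_tr_t$, contrary to what is stated in \cite[Cor.~3.2]{kim}. Indeed, for $f_t(x)=x^2/2$, $\eta=1$ and i.i.d.\ errors, $r_{t+1}=e_t^2/2$, whose limit superior is the essential supremum of $e_0^2/2$.
\end{remark}

\subsection{Remarks on applications and error model}

Fresh samples and zero-mean sensor noise contribute to $\bxi_t$. Calibration offsets, stale measurements and the smoothing bias of zeroth-order estimates contribute to $\bb_t$. The next example illustrates Assumption~\ref{as:drift} and applies to both methods.

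\begin{example}[Drifting gradients]
\label{ex:drift}
Let Assumptions~\ref{as:cost} and~\ref{as:pl} hold with $g_t\equiv g$, and let $\|\nabla f_{t+1}-\nabla f_t\|\le\Delta$ everywhere. This covers least squares with a fixed matrix and responses that have bounded increments.

We first recall why each $\bx\in\mathrm{dom}\,g$ is within distance $(8\bar F_{t+1}(\bx)/\mu)^{1/2}$ of a minimizer $\bx'$ of $F_{t+1}$; this is the usual finite-length argument \cite{attouch}. Run exact proximal-gradient steps $\by_j$ on $F_{t+1}$ from $\bx$ with step-size $1/L$, and let $d_j:=\bar F_{t+1}(\by_j)$. The decrease $d_j-d_{j+1}$ is at least $\frac L2\|\by_{j+1}-\by_j\|^2$ and at least $d_j/\kappa$. Multiplying these bounds gives $\|\by_{j+1}-\by_j\|\le\sqrt{8/\mu}\,(\sqrt{d_j}-\sqrt{d_{j+1}})$, which telescopes.

Since $f_{t+1}-f_t$ is $\Delta$-Lipschitz, $\bar F_{t+1}(\bx)\le\bar F_t(\bx)+\Delta\|\bx-\bx'\|$. By Young's inequality, Assumption~\ref{as:drift} holds for any $\gamma>0$ with $\psi=2(1+\gamma)^2\Delta^2/(\gamma\mu)$. For $\gamma=\mu\eta/40$, the drift term in \eqref{eq:PhiG} and \eqref{eq:PhiP} becomes $\mathcal O(\Delta^2/(\mu^3\eta^2))$. This is the order obtained in \cite{cutler} for averaged iterates and strongly convex costs.
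\end{example}

\subsection{Proofs}

Both main theorems rest on the following lemma. Using the descent term to offset the variance of the martingale is an idea from sub-Gaussian analyses \cite{harvey,liunguyen}, and truncation is the classical way to handle heavier tails. Here each error is truncated at its own level, chosen so that the union bound over time costs no logarithm.

\begin{lemma}
\label{lem:main}
Let Assumption~\ref{as:noise} hold. Fix $t\ge1$, $\rho\in(0,\mu]$ and numbers $\omega_k\in(0,1]$. Let $V_k\ge0$ and $\bh_k\in\R^n$ be $\cF_k$-measurable, with $V_0\le r_0$. Suppose that, for $0\le k<t$,
\begin{align}
&V_{k+1}\le\zeta_kV_k+\psi_{k+1}+(1+\gamma_k)\eta_k\Big(-\tfrac1{16}\|\bh_k\|^2-\langle\bh_k,\be_k\rangle+2\omega_k\|\be_k\|^2\Big),\label{eq:R1}\\
&\eta_k\|\bh_k\|^2\le9\omega_k(1-\rho\eta_k)V_k.\label{eq:R2}
\end{align}
Then \eqref{eq:mean} and \eqref{eq:hp} hold with $V_t$ in place of $r_t$.
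\end{lemma}

\emph{Proof.} Let $Y_k:=\Pi_kV_k$. Multiply \eqref{eq:R1} by $\Pi_{k+1}$, and use $-\langle\bh_k,\bb_k\rangle\le\frac1{32}\|\bh_k\|^2+8\|\bb_k\|^2$ and $\|\be_k\|^2\le2\|\bb_k\|^2+2\|\bxi_k\|^2$. This gives
\begin{equation}
\label{eq:Y}
Y_{k+1}\le Y_k+\Pi_{k+1}\psi_{k+1}+12w_k\|\bb_k\|^2+w_k\Big(-\tfrac1{32}\|\bh_k\|^2-\langle\bh_k,\bxi_k\rangle+4\omega_k\|\bxi_k\|^2\Big).
\end{equation}
Likewise, \eqref{eq:R2} gives $w_k\|\bh_k\|^2\le9\omega_kY_k$. By induction, $V_k$ and $\|\bh_k\|^2$ are integrable. Hence $\E\langle\bh_k,\bxi_k\rangle=0$, and summing \eqref{eq:Y} proves \eqref{eq:mean}.

\emph{Step 1: reduction.} Put $a_k:=w_kK_k^2$. For a small $\epsilon>0$ that depends only on $\theta$, set
\[
R:=2A_t+24e(2\ell)^{2\vartheta}\sum_kw_kB_k^2+\frac1\epsilon\Big(\sum_ka_k\omega_k+\max_ka_k(\ell+\omega_k^q\ell^{2\theta})\Big).
\]
The constants $c$ in this proof do not depend on $\epsilon$. By construction,
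\begin{equation}
\label{eq:small}
\sum_ka_k\omega_k\le\epsilon R,\qquad a_k\ell\le\epsilon R,\qquad a_k\omega_k\ell^{2\theta}\le a_k\omega_k^q\ell^{2\theta}\le\epsilon R.
\end{equation}
If $a_k=0$, the last term of \eqref{eq:Y} is almost surely non-positive. Such indices are omitted from the sums and products involving $Z_k$ and $U_k$ below. For the other indices, define $\bu_k:=\bxi_k/K_k$, $X_k:=\|\bu_k\|$, $\tilde\bh_k:={\bf 1}\{Y_k\le R\}\bh_k/K_k$ and
\[
Z_k:=-\tfrac1{32}\|\tilde\bh_k\|^2-\langle\tilde\bh_k,\bu_k\rangle+4\omega_kX_k^2 .
\]
The vector $\tilde\bh_k$ is $\cF_k$-measurable, and $a_k\|\tilde\bh_k\|^2\le9\omega_kR$. We claim that
\begin{equation}
\label{eq:claim}
\bbP\Big[\sum_{k<m}a_kZ_k\le R/2\ \text{ for all }m\le t\Big]\ge1-2\delta/3 .
\end{equation}
By Lemma~\ref{lem:facts}(a), $A_t+12\sum_kw_k\|\bb_k\|^2\le R/2$ with probability at least $1-\delta/3$. Suppose both events occur. Then $Y_0\le R$, and if $Y_0,\dots,Y_{m-1}\le R$, summing \eqref{eq:Y} gives $Y_m\le R$. Thus $V_t=Y_t\le R$, which is \eqref{eq:hp}. It remains to prove \eqref{eq:claim}.

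\emph{Step 2: truncation.} Let $U_k:=(R/(a_k\omega_k))^{1/2}$. By \eqref{eq:small},
\begin{equation}
\label{eq:U}
\ell\le\epsilon^{1/(2\theta)}U_k^{1/\theta},\qquad\sum_kU_k^{-2}\le\epsilon .
\end{equation}
For small $\epsilon$ we have $U_k^{1/\theta}\ge24\ell$, so Lemma~\ref{lem:facts}(b) gives
\begin{equation}
\label{eq:trunc}
\sum_k\bbP[X_k>U_k]\le\sum_k2e^{-U_k^{1/\theta}/12}\le e^{-\ell}\sum_k2e^{-U_k^{1/\theta}/24}\le c\,e^{-\ell}\sum_kU_k^{-2}\le\frac\delta3 .
\end{equation}

\emph{Step 3: one exponential moment.} Fix $k$ and drop the index. Set
\[
\tau:=4\ell/R,\qquad\sigma:=\tau a,\qquad y:=\|\tilde\bh\|,\qquad W:=\sigma\big(-\langle\tilde\bh,\bu\rangle+4\omega X^2\big).
\]
Then $\sigma\le4\epsilon$, $\sigma\omega=4\ell/U^2$, $\sigma y^2\le36\ell\omega$ and $\sigma y\le12\ell/U$.

Suppose $X\le U$. Since $1/\theta\le2$, \eqref{eq:U} gives
\[
4\sigma\omega X^2=16\ell(X/U)^2\le16\ell(X/U)^{1/\theta}\le16\epsilon^{1/(2\theta)}X^{1/\theta}.
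\]
If $\theta\ge1$, in the same way $\sigma yX\le12\ell(X/U)^{1/\theta}\le12\epsilon^{1/(2\theta)}X^{1/\theta}$. If $\theta<1$, then $q=2\theta-1$ and, for $y>0$,
\[
\sigma yX=\Lambda\,(\sigma y^2)^{1-\theta}(X^{1/\theta})^\theta,\qquad
\Lambda^2:=\sigma(\sigma y^2)^q\le\frac{144\,a\omega^q\ell^{2\theta}}{R}\le144\epsilon .
\]
The weighted AM--GM inequality then gives $\sigma yX\le12\sqrt\epsilon\,(\sigma y^2+X^{1/\theta})$. In both cases, for small $\epsilon$,
\begin{equation}
\label{eq:W}
|W|\le\sigma y^2/64+X^{1/\theta}/24\qquad\text{on }\{X\le U\}.
\end{equation}

We have $e^W\le1+W+\frac12W^2e^{|W|}$ and $\frac12W^2\le\sigma^2y^2X^2+16\sigma^2\omega^2X^4$. Also, $1+W+\frac14\sigma^2y^2X^2\ge(1-\frac12\sigma yX)^2\ge0$ for every value of $X$. Together with \eqref{eq:W}, these give
\[
e^W{\bf 1}\{X\le U\}\le1+W+\tfrac14\sigma^2y^2X^2+e^{\sigma y^2/64}\big(\sigma^2y^2X^2+16\sigma^2\omega^2X^4\big)e^{X^{1/\theta}/24}.
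\]
The linear part of $W$ has conditional mean zero. By the conditional form of Lemma~\ref{lem:facts}(b), $\E[X^je^{X^{1/\theta}/24}\,|\,\cF_k]\le c$ for $j=2,4$. For $\epsilon$ so small that $\sigma\le1$ and $c\sigma\le1/64$, we obtain
\begin{equation}
\label{eq:mgf}
\E\big[e^W{\bf 1}\{X\le U\}\,\big|\,\cF_k\big]\le e^{\sigma y^2/64}(1+c\sigma^2y^2+c\sigma\omega)\le\exp\big(\sigma y^2/32+c\sigma\omega\big).
\end{equation}

\emph{Step 4: conclusion.} Since $\tau aZ=W-\sigma y^2/32$, \eqref{eq:mgf} shows that
\[
\prod_{k<m}\exp\big(\tau a_kZ_k-c\tau a_k\omega_k\big){\bf 1}\{X_k\le U_k\},\qquad m=0,\dots,t,
\]
is a non-negative supermartingale that starts at $1$. By Ville's maximal inequality, it stays below $e^\ell$ with probability at least $1-\delta/3$. If in addition $X_k\le U_k$ for all $k$, then for every $m$
\[
\sum_{k<m}a_kZ_k\le\ell/\tau+c\sum_ka_k\omega_k\le R/4+c\epsilon R\le R/2 .
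\]
With \eqref{eq:trunc}, this proves \eqref{eq:claim}. \QEDB

\emph{Proof of Theorem~\ref{thm:ogd}.} Let $\beta:=1-L\eta_k\in[0,1)$, $\bs:=\nabla f_k(\bx_k)$ and $\bh_k:=\beta\bs$. By smoothness and the PL inequality,
\begin{align*}
\bar F_k(\bx_{k+1})&\le r_k-\frac{\eta_k(1+\beta)}2\|\bs\|^2-\eta_k\beta\langle\bs,\be_k\rangle+\frac{L\eta_k^2}2\|\be_k\|^2\\
&\le(1-\mu\eta_k)r_k+\eta_k\Big(-\tfrac12\|\bh_k\|^2-\langle\bh_k,\be_k\rangle+\tfrac12\omega_k\|\be_k\|^2\Big).
\end{align*}
Assumption~\ref{as:drift} turns this into \eqref{eq:R1} with $V_k=r_k$. Smoothness also gives $\|\bs\|^2\le2Lr_k$, and $\beta^2\le1-\mu\eta_k$. Hence \eqref{eq:R2} holds and Lemma~\ref{lem:main} applies. \QEDB

\emph{Proof of Corollary~\ref{cor:ogd}.} (a) Here $\zeta_k\le1-\mu\eta/2$. Thus $\sum_k\Pi_{k+1}\le2/(\mu\eta)$, $w_k\le2\eta$ and $\sum_kw_k\le4/\mu$. Substitute these in \eqref{eq:hp}.

(b) Here $\zeta_k\le1-2/(k+k_0)$, so $\Pi_k\le(k+k_0)^2/T^2$ and
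\begin{equation}
\label{eq:decay}
w_k\le\frac C{\mu T},\qquad w_k\eta_k\le\frac C{(\mu T)^2}.
\end{equation}
Hence $\sum_kw_k\omega_k\le C\kappa/(\mu T)$ and $w_k\omega_k^q=w_k^{1-q}(w_k\omega_k)^q\le C(\kappa/T)^q/(\mu T)$. \QEDB

\section{Stochastic Proximal-Gradient Method}
\label{sec:opgm}

We now allow a general convex $g_t$. The proximal map is nonlinear, so a centered error no longer produces a centered displacement, and the descent argument above fails. Nevertheless, the same bounds hold with a smaller rate $\rho$ and with larger $\omega_k$ for the most recent errors.

\begin{theorem}[Regret of the stochastic OPGM]
\label{thm:opgm}
Let Assumptions~\ref{as:cost}--\ref{as:noise} hold. Fix $t\ge1$, and use \eqref{eq:weights} with
\begin{equation}
\label{eq:omega}
\rho:=\frac\mu{20},\qquad\omega_k:=\max\Big\{L\eta_k,\ \frac{\eta_k}{\eta_k+\dots+\eta_{t-1}}\Big\}.
\end{equation}
Then:
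\begin{enumerate}
\item The expected regret of \eqref{eq:method} satisfies \eqref{eq:mean}.
\item For each $\delta\in(0,1)$, the bound \eqref{eq:hp} holds with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:opgm}
In the setting of Theorem~\ref{thm:opgm}, assume \eqref{eq:uniform}. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $\eta_k\equiv\eta$, then $r_t\le2e^{-\mu\eta t/40}r_0+C\Phi_{\rm P}$.
\item[(b)] With the parameters of Corollary~\ref{cor:ogd}(b),
\[
r_t\le\frac{2k_0^2}{T^2}r_0+\frac{CK^2}{\mu T}\big(\kappa+\log t+\ell^{2\theta}\big).
\]
\item[(c)] Let $\eta\le1/L$, $J:=\lceil1/(L\eta)\rceil\le t$ and $\eta_k=\eta\min\{1,(t-k)/J\}$ for $k<t$. Then $r_t\le2e^{-\mu\eta(t-J)/40}r_0+C\Phi_{\rm G}$.
\end{enumerate}
\end{corollary}

Linear decay is known to remove the last-iterate logarithm for convex costs \cite{liuzhou,condat}. Part (c) shows that, at a prescribed time, it also restores the factor $(L\eta)^q$ in front of $\ell^{2\theta}$, without convexity.

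\begin{remark}[The step-size $1/L$]
For $\eta_k=1/L$ and $\gamma_k=0$, an elementary argument gives $\rho=\mu$. Let $m(\by)$ be $F_k(\bx_k)$ plus the expression in braces in \eqref{eq:ppl}, taken at time $k$ and $\bx=\bx_k$. Let $\bar\bx$ minimize $m$. Since $\bx_{k+1}$ minimizes the $L$-strongly convex function $m+\langle\be_k,\cdot\rangle$,
\[
F_k(\bx_{k+1})\le m(\bx_{k+1})\le m(\bar\bx)+\langle\be_k,\bar\bx-\bx_{k+1}\rangle-\tfrac L2\|\bar\bx-\bx_{k+1}\|^2\le m(\bar\bx)+\tfrac1{2L}\|\be_k\|^2 .
\]
By \eqref{eq:ppl}, $r_{k+1}\le(1-1/\kappa)r_k+\psi_{k+1}+\|\be_k\|^2/(2L)$, so Lemma~\ref{lem:main} applies with $\bh_k={\bf 0}$ and $\omega_k=1$. The contraction factor of \cite[Thm.~4.1]{kim} is thus kept, and the diameter disappears. The difficulty in Theorem~\ref{thm:opgm} lies in small step-sizes.
\end{remark}

For the proof, define the Moreau envelopes
\[
M_{k,\lambda}(\bx):=\min_{\bz}\Big\{\bar F_k(\bz)+\frac1{2\lambda}\|\bx-\bz\|^2\Big\}\quad(\lambda>0),\qquad M_{k,0}:=\bar F_k .
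\]
The minimum is attained because $\bar F_k$ is closed and non-negative. As in the convex analysis of \cite{condat}, we let $\lambda$ shrink to zero at time $t$. Without convexity, $\lambda$ must be capped at order $1/L$. We also need each step to leave enough descent both to contract and to offset the martingale. The next lemma provides this.

\begin{lemma}
\label{lem:step}
Fix $k$ and drop it from the notation. Let $\eta\in(0,1/L]$, $\lambda'\in[0,\frac1{4L}]$, $\lambda:=\min\{\lambda'+\frac\eta4,\frac1{4L}\}$ and $\omega:=\eta/(4\lambda)$. For each $\bx$ there is a vector $\bh$, depending continuously on $\bx$, such that $\eta\|\bh\|^2\le8\omega M_\lambda(\bx)$ and the following holds. For every $\be$, the point $\bx^+:=\mathrm{prox}_{\eta g}\{\bx-\eta(\nabla f(\bx)+\be)\}$ satisfies
\begin{equation}
\label{eq:step}
M_{\lambda'}(\bx^+)\le\Big(1-\frac{\mu\eta}{20}\Big)M_\lambda(\bx)+\eta\Big(-\tfrac1{16}\|\bh\|^2-\langle\bh,\be\rangle+2\omega\|\be\|^2\Big).
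\end{equation}
\end{lemma}

\emph{Proof.} The function $F+\frac L2\|\cdot\|^2$ is convex and $\lambda<1/L$. Hence the minimizer $\bz$ in $M_\lambda(\bx)$ is unique and continuous in $\bx$. Put $\bp:=\bx-\bz$, $\bs:=\bp/\lambda$ and $\bd:=\bx^+-\bz$. Then $\bs\in\nabla f(\bz)+\partial g(\bz)$ and $M_\lambda(\bx)=\bar F(\bz)+\frac\lambda2\|\bs\|^2$. By \eqref{eq:kl} and $\lambda\mu\le1/4$,
\begin{equation}
\label{eq:envpl}
\frac\lambda2\|\bs\|^2\le M_\lambda(\bx)\le\frac5{8\mu}\|\bs\|^2 .
\end{equation}
Set $\beta:=1-L\eta$, $P:=\eta+\beta\lambda'$, $S:=\eta+\beta P$ and $\bh:=\beta\lambda\bs/S$. Note that $\bh$ does not depend on $\be$.

\emph{Step 1: the cost at $\bx^+$.} The point $\bx^+$ minimizes the $(1/\eta)$-strongly convex function $\by\mapsto\langle\nabla f(\bx)+\be,\by-\bx\rangle+\frac1{2\eta}\|\by-\bx\|^2+g(\by)$. Its value at $\bz$ therefore exceeds its value at $\bx^+$ by at least $\|\bd\|^2/(2\eta)$. Combine this with $|f(\by)-f(\bx)-\langle\nabla f(\bx),\by-\bx\rangle|\le\frac L2\|\by-\bx\|^2$ at $\by=\bx^+$ and at $\by=\bz$:
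\begin{align}
\bar F(\bx^+)&\le\bar F(\bz)+\frac{1+L\eta}{2\eta}\|\bp\|^2-\frac\beta{2\eta}\|\bd-\bp\|^2-\frac1{2\eta}\|\bd\|^2-\langle\be,\bd\rangle\notag\\
&=\bar F(\bz)+L\|\bp\|^2+\frac1\eta\langle\beta\bp-\eta\be,\bd\rangle-\frac{1+\beta}{2\eta}\|\bd\|^2 .\label{eq:three}
\end{align}

\emph{Step 2: the envelope at $\bx^+$.} Let $\alpha:=\eta/P\in(0,1]$, so that $1-\alpha=\beta\lambda'/P$. Test $M_{\lambda'}(\bx^+)$ at the point $\bz+\alpha\bd$, and use the convexity of $F+\frac L2\|\cdot\|^2$:
\[
M_{\lambda'}(\bx^+)\le(1-\alpha)\bar F(\bz)+\alpha\bar F(\bx^+)+\frac{L\eta\beta\lambda'+\beta^2\lambda'}{2P^2}\|\bd\|^2 .
\]
This also holds for $\lambda'=0$, where $\alpha=1$. The last numerator equals $\beta\lambda'$, and $(1+\beta)P-\beta\lambda'=S$. Inserting \eqref{eq:three} and maximizing over $\bd$ gives
\begin{align*}
M_{\lambda'}(\bx^+)&\le\bar F(\bz)+\frac{L\eta}P\|\bp\|^2+\Big\langle\beta\bp-\eta\be,\frac\bd P\Big\rangle-\frac S2\Big\|\frac\bd P\Big\|^2\\
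&\le\bar F(\bz)+\frac{L\eta}P\|\bp\|^2+\frac{\|\beta\bp-\eta\be\|^2}{2S}.
\end{align*}
Expanding the square with $\bp=\lambda\bs$, we get
\begin{equation}
\label{eq:Gamma}
M_{\lambda'}(\bx^+)\le M_\lambda(\bx)-\Gamma\|\bs\|^2-\eta\langle\bh,\be\rangle+\frac{\eta^2}{2S}\|\be\|^2,\qquad
\Gamma:=\frac{\lambda(S-\beta^2\lambda)}{2S}-\frac{L\eta\lambda^2}P .
\end{equation}

\emph{Step 3: the coefficients.} First, $P=\lambda'+\eta(1-L\lambda')\ge\lambda$. Next, $LP=1-\beta+\beta L\lambda'\le1$ and $P\le\eta+4\lambda'$, so $P\le4\lambda$. Finally, $S-P=\eta(1-LP)\ge0$ and $\eta\le P$. In summary,
\[
\lambda\le P\le4\lambda,\qquad P\le S\le(1+\beta)P .
\]
Moreover, $S-\beta^2\lambda=(1+\beta)\eta-\beta^2(\lambda-\lambda')\ge\frac78(1+\beta)\eta$, because $\lambda-\lambda'\le\eta/4$ and $2\beta^2\le1+\beta$. Since $L\lambda\le1/4$, it follows that
\[
\Gamma\ge\frac{\lambda\eta}P\Big(\frac7{16}-\frac14\Big)=\frac{\lambda\eta}{8P}+\frac{\lambda\eta}{16P}.
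\]
Now $\lambda/P\ge1/4$ and $\|\bh\|^2\le(\lambda/P)\|\bs\|^2\le\|\bs\|^2$. With \eqref{eq:envpl}, this gives
\[
\Gamma\|\bs\|^2\ge\frac\eta{32}\|\bs\|^2+\frac\eta{16}\|\bh\|^2\ge\frac{\mu\eta}{20}M_\lambda(\bx)+\frac\eta{16}\|\bh\|^2 .
\]
Since $\eta^2/(2S)\le\eta^2/(2\lambda)=2\eta\omega$, \eqref{eq:Gamma} implies \eqref{eq:step}. Also, $\eta\|\bh\|^2\le\eta\|\bs\|^2\le8\omega M_\lambda(\bx)$ by \eqref{eq:envpl}. \QEDB

\emph{Proof of Theorem~\ref{thm:opgm}.} For $0\le k\le t$, let
\[
\lambda_k:=\tfrac14\min\Big\{\frac1L,\ \sum_{j=k}^{t-1}\eta_j\Big\},\qquad V_k:=M_{k,\lambda_k}(\bx_k).
\]
Then $V_0\le r_0$ and $V_t=r_t$. For $k<t$ we have $\lambda_k=\min\{\lambda_{k+1}+\frac{\eta_k}4,\frac1{4L}\}$, and $\eta_k/(4\lambda_k)\in(0,1]$ equals the $\omega_k$ of \eqref{eq:omega}. Assumption~\ref{as:drift} implies $M_{k+1,\lambda}\le(1+\gamma_k)M_{k,\lambda}+\psi_{k+1}$ for every $\lambda\ge0$. Combining this, for $\lambda=\lambda_{k+1}$, with Lemma~\ref{lem:step} gives \eqref{eq:R1} with an $\cF_k$-measurable $\bh_k$. Condition \eqref{eq:R2} holds because $8\le9(1-\mu\eta_k/20)$. Lemma~\ref{lem:main} completes the proof. \QEDB

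\emph{Proof of Corollary~\ref{cor:opgm}.} By \eqref{eq:uniform}, $\zeta_k\le1-\mu\eta_k/40$ and $w_k\le2\eta_k\Pi_{k+1}$.

(a) We have $\sum_k\Pi_{k+1}\le40/(\mu\eta)$, $w_k\le2\eta$ and $\omega_{t-j}=\max\{L\eta,1/j\}$. Therefore
\[
\sum_kw_k\omega_k\le80\kappa\eta+2\eta\sum_{1\le j\le1/(L\eta)}\frac1j\le C\eta\Big(\kappa+\log\frac1{L\eta}\Big).
\]
In the maximum in \eqref{eq:hp}, use $\omega_k\le1$ and $\ell\le\ell^{2\theta}$.

(b) Now $\zeta_k=1-2/(k+k_0)$, so \eqref{eq:decay} holds again. Since $\sum_{j=k}^{t-1}\eta_j\ge40(t-k)/(\mu T)$, we get $w_k\omega_k\le\frac C{\mu T}(\frac\kappa T+\frac1{t-k})$. Sum over $k$, and bound the maximum as in (a).

(c) We have $\Pi_k\le(1-\mu\eta/40)^{\max\{0,t-J-k\}}$, so $\sum_k\Pi_{k+1}\le J+40/(\mu\eta)\le42/(\mu\eta)$. Let $j=t-k$. The sum $\eta_k+\dots+\eta_{t-1}$ equals $\eta j(j+1)/(2J)$ if $j\le J$, and it is at least $\eta J/2$ otherwise. In both cases $\eta_k\omega_k\le\max\{L\eta^2,2\eta/J\}\le2L\eta^2$. Hence $\sum_kw_k\omega_k\le C\kappa\eta$ and $w_k\omega_k^q\le2\eta_k^{1-q}(\eta_k\omega_k)^q\le4\eta(L\eta)^q$. \QEDB

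\section{Illustrative Worst-Case Examples}
\label{sec:lower}

We now test the constant step-size bounds on examples whose dynamics can be followed exactly. Let $Q_\delta(X):=\inf\{v:\bbP[X>v]\le\delta\}$. Fix $L,\mu,\eta,\psi,B,K,\theta,\vartheta$. Define $\mathcal Q_{\rm P}$ as the supremum of $\limsup_{t\to\infty}Q_\delta(r_t)$ over all dimensions, initial points, costs and errors that satisfy Assumptions~\ref{as:cost}--\ref{as:noise} and \eqref{eq:uniform}, with $\eta_k\equiv\eta$. Define $\mathcal Q_{\rm G}$ in the same way with $g_t\equiv0$.

\begin{theorem}[Worst-case steady-state regret]
\label{thm:sharp}
For all $\kappa\ge3$, $\eta\in(0,1/L]$ and $\delta\in(0,1/2]$,
\[
c\,\Phi_{\rm G}\le\mathcal Q_{\rm G}\le C\,\Phi_{\rm G},\qquad c\,\Phi_{\rm P}\le\mathcal Q_{\rm P}\le C\,\Phi_{\rm P}.
\]
The lower bounds hold already when the variability is measured by \eqref{eq:olddrift}.
\end{theorem}

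\emph{Proof.} The upper bounds are Corollaries~\ref{cor:ogd}(a) and~\ref{cor:opgm}(a). Each of $\Phi_{\rm G}$ and $\Phi_{\rm P}$ is a sum of five terms, and $\mathcal Q_{\rm P}\ge\mathcal Q_{\rm G}$. It therefore suffices to give one example for each non-zero term. Unless stated otherwise, the costs are static, $g=0$, the initial point is the origin, and unspecified errors are zero. Let $\beta:=1-L\eta$ and $\ell_0:=\log(1/\delta)\ge\ell/3$. We use that $\bbP[X\ge v]>\delta$ implies $Q_\delta(X)\ge v$.

\textbf{A moving minimizer: $\psi/(\mu\eta)$.} Let $J:=\lceil1/(\mu\eta)\rceil$ and $d:=(\psi/(2\mu^2\eta))^{1/2}$. Let $\alpha_t$ move back and forth between $0$ and $1$ in steps of $1/J$, and set
\[
f_t(x):=\mu x^2+\alpha_t\mu d^2\sin(x/d).
\]
Then $\mu\le f_t''\le3\mu\le L$, and the quantity in \eqref{eq:olddrift} is at most $2\mu d^2/J\le\psi$. Consider a passage of $\alpha_t$ from $0$ to $1$, and let $v$ be the largest value of $|f_t'(x_t)|$ during it, endpoints included. At the start, $|x_t|\le v/(2\mu)$. The iterate then travels at most $J\eta v\le2v/\mu$. At the end, $f_t'(0)=\mu d$, so $v\ge\mu d-\frac{15}2v$. Hence $v\ge\mu d/9$. At some time in every passage, therefore, $r_t\ge v^2/(6\mu)\ge\psi/(972\mu\eta)$.

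\textbf{A persistent error: $B^2\ell^{2\vartheta}/\mu$.} Let $f(x)=\mu x^2/2$ and $v:=\ell_0/(2\vartheta)$. Let $b_t\equiv b$, where $b=Bv^\vartheta$ with probability $e^{-\vartheta v}=\sqrt\delta>\delta$ and $b=0$ otherwise. This is admissible by Lemma~\ref{lem:facts}(c), and $r_t\to b^2/(2\mu)$.

\textbf{A non-convex trap: $\eta K^2\kappa$.} Assume $\kappa\ge13$; smaller values are covered by the next example. Put $\nu:=L/2$, $s:=(\eta K^2/(\nu(2-\nu\eta)))^{1/2}$ and $u_0:=\nu s/(16\mu)$. For $(u,\by)\in\R\times\R^2$, define
\[
f(u,\by):=\mu u^2+\frac\nu2\|\by\|^2-\frac{\nu s^2}4\sin\Big(\frac{u-u_0}s\Big)\chi(\by),\qquad\chi(\by):=\frac{\|\by\|^2}{s^2+\|\by\|^2}.
\]
Direct calculation gives
\[
0\le\chi\le\min\Big\{1,\frac{\|\by\|}{2s},\frac{\|\by\|^2}{s^2}\Big\},\qquad
\|\nabla\chi\|\le\min\Big\{\frac1s,\frac{2\|\by\|}{s^2}\Big\},\qquad
\|\nabla^2\chi\|\le\frac2{s^2}.
\]
Hence $\|\nabla^2f\|\le\nu+\frac34\nu\le L$. Also $\mu u^2+\frac\nu4\|\by\|^2\le f\le\mu u^2+\frac{3\nu}4\|\by\|^2$, so $f^*=0$. Moreover, $\|\nabla_{\by}f\|\ge\frac\nu2\|\by\|$ and $|\partial_uf-2\mu u|\le\frac\nu8\|\by\|$. Using $(a+b)^2\ge a^2/2-b^2$ and $\nu\ge6.5\mu$, we obtain the PL inequality:
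\[
\|\nabla f\|^2\ge2\mu^2u^2+\tfrac{15}{64}\nu^2\|\by\|^2\ge2\mu f .
\]
On the circle $\{u=u_0,\ \|\by\|=s\}$ one has $\nabla f=(0,\nu\by)$. Start on this circle and take $\bxi_t=\pm K(0,\by_t^\perp/s)$ with independent fair signs, where $\by^\perp$ is $\by$ rotated by a right angle. Then $u$ does not move, and $\|\by_{t+1}\|^2=(1-\nu\eta)^2s^2+\eta^2K^2=s^2$. The iterates never leave the circle, so $r_t\ge\mu u_0^2\ge\eta K^2\kappa/1024$ for all $t$.

\textbf{Gaussian errors: $\eta K^2\ell$.} Let $f(x)=Lx^2/2$ and let $\xi_t$ be i.i.d.\ $\mathcal N(0,K^2)$. This is admissible because a standard normal $Z$ has $\|Z\|_p\le\sqrt p$. The iterate is a centered Gaussian whose variance tends to $\eta^2K^2/(1-\beta^2)\ge\eta K^2/(2L)$. Thus $\lim_tQ_\delta(r_t)\ge\frac14\eta K^2Q_\delta(Z^2)\ge c\eta K^2\ell$.

\textbf{A burst of large errors: $\eta K^2(L\eta)^q\ell^{2\theta}$.} Let $m:=1$ if $\theta\ge1$, and $m:=\lceil1/(2L\eta)\rceil$ if $\theta<1$. If $\ell_0<3m$, then $\ell\le9$ in the first case and $L\eta\ell\le14$ in the second. Either way $(L\eta)^q\ell^{2\theta}\le C\ell$, and the Gaussian example suffices.

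Now assume $\ell_0\ge3m$. Keep $f(x)=Lx^2/2$ and set $v:=\ell_0/(2\theta m)$. Let $\xi_t$ be i.i.d., equal to each of $\pm Kv^\theta$ with probability $e^{-\theta v}/2$, and zero otherwise. The law of each iterate is symmetric. For $t\ge m$, the event
\[
E_t:=\{x_{t-m}\ge0,\ \ \xi_{t-m}=\dots=\xi_{t-1}=-Kv^\theta\}
\]
therefore has probability at least $2^{-m-1}e^{-\ell_0/2}>\delta$. Since $\beta^j\ge1/2$ for $0\le j<m$, on $E_t$ we have $x_t\ge m\eta Kv^\theta/2$. Hence
\[
r_t\ge\tfrac18L\eta^2K^2m^{2-2\theta}\big(\ell_0/(2\theta)\big)^{2\theta}\ge c\eta K^2(L\eta)^q\ell^{2\theta}.
\]
This completes the lower bound for $\mathcal Q_{\rm G}$. It also explains the change of $q$ at $\theta=1$: above this value the worst event is a single outlier, and below it a run of moderate errors.

\textbf{An outlier at a kink: $\eta K^2\ell^{2\theta}$.} If $\ell_0<3$, the Gaussian example suffices. Otherwise, take the previous example with $m=1$ for every $\theta$, and add $g(x)=\frac12Kv^\theta|x|$. Soft-thresholding is odd, so the iterates remain symmetric and $\bbP[E_t]>\delta$. On $E_t$ we have $x_t\ge\eta Kv^\theta/2$. Thus $r_t\ge g(x_t)\ge\eta K^2v^{2\theta}/4$.

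\textbf{A weighted $\ell_1$ penalty: $\eta K^2\log\frac1{L\eta}$.} This is a periodic, strongly convex variant of the separable construction in \cite{condat}. Let $J:=\lceil1/(2L\eta)\rceil$. On $\R^J$, take
\[
f(\bx)=\frac L2\|\bx\|^2,\qquad g(\bx)=\sum_{j=1}^J\frac K{4j}|x^{(j)}| .
\]
For each positive multiple $t$ of $5J$ and each $1\le j\le J$, let $\bxi_{t-j}$ be $\pm K$ times the $j$-th unit vector, with an independent fair sign. All other errors are zero.

Suppose $\bx_{t-J}={\bf 0}$, which is true for $t=5J$. Coordinate $j$ receives one error and is then soft-thresholded $j$ times at level $\eta K/(4j)$, so
\[
\eta K\ge|x_t^{(j)}|\ge\beta^{j-1}\eta K-\eta K/4\ge\eta K/4 .
\]
The next $4J$ steps are noise-free and return every coordinate to zero, so the argument repeats. At each such $t$,
\[
r_t\ge\frac{\eta K^2}{16}\sum_{j=1}^J\frac1j\ge\frac{\eta K^2}{16}\log(J+1)\ge\frac{\eta K^2}{32}\log\frac1{L\eta}.
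\]
This completes the lower bound for $\mathcal Q_{\rm P}$. \QEDB

\section{Conclusions}
\label{sec:concl}

We bounded the instantaneous regret of the online gradient and proximal-gradient methods under the (proximal-)PL condition for all step-sizes up to $1/L$. For constant step-sizes, the steady-state bounds are sharp jointly in the drift, the noise levels, the condition number, the step-size and the confidence level. A non-smooth term has two costs: a logarithm in $1/(L\eta)$, and the loss of the factor $(L\eta)^q$ that damps heavy tails. A short decay of the step-size removes both. The lower bounds concern the iteration \eqref{eq:method}, so they do not exclude better tails for methods that clip or filter the gradient. We did not optimize the numerical constants.

\end{document}
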